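# Error Bounds for Eigenvalue Inequality Systems without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu_k$ be the $k$th smallest eigenvalue of a real symmetric $n\times n$ matrix that depends affinely on $x$. We study the least exponent $D=D(n,k)$ for which every consistent inequality $\mu_k\le 0$ satisfies, on bounded sets, an error bound $d(x,S)^D\le a\max(\mu_k,0)$. In the convex case $k=n$, Sturm proved that $D=2^{n-1}$. We prove that $D(n,2)=3$ for $n\ge3$, and that $\log D(n,k)$ is within absolute constant factors of $k^2\log(2n/k)$ for $3\le k\le n-1$. Thus the exponent is polynomially bounded in $n$ for fixed $k$, whatever the number of variables, while for the second largest eigenvalue it is $2^{\Theta(n^2)}$. The upper bound extends to nonnegative combinations of the $k$ smallest eigenvalues of concave polynomial matrix mappings of fixed degree.

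*Mathematics Subject Classification:* 90C31, 90C22, 15A18, 14P10

## 1. Introduction

Let $f:\mathbb R^m\to\mathbb R$ be continuous, and suppose that the inequality

$$f(x)\le 0 \tag{1}$$

is consistent, that is, its solution set $S$ is nonempty. Write $d(x,S)$ for the Euclidean distance from $x$ to $S$, and put $f_+=\max(f,0)$. For $D\ge1$, we say that (1) has an *error bound with exponent $D$* if for every bounded set $K$ there is $a>0$ such that

$$d(x,S)^D\le a f_+(x)\qquad\forall x\in K. \tag{2}$$

A residual $\epsilon$ then guarantees a solution within distance $O(\epsilon^{1/D})$.

Hoffman [12] proved that linear systems have exponent 1. For linear matrix inequalities and sums of largest eigenvalues, the same exponent holds under Slater-type conditions [2, 8]. Jourani and Ye [13] extended these results to nonconvex linear combinations of the eigenvalues of an affine matrix function. Their hypothesis supplies a direction of uniform decrease. It therefore excludes the basic situation of eigenvalue optimization, in which $S$ is a set of minimizers.

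Without a constraint qualification, the largest eigenvalue is well understood: Sturm [20] showed that the worst exponent for matrices of size $n$ is $2^{n-1}$. For the other eigenvalues, the Łojasiewicz inequality gives some finite exponent. Explicit exponents are known for general polynomial systems [4], for largest eigenvalues of polynomial matrices [9, 15], and for rank-constrained affine sets [6]. These estimates grow at least exponentially with the number of variables, and a symmetric matrix can involve $n(n+1)/2$ independent variables.

Our purpose is to find the counterpart of Sturm's theorem for every eigenvalue.

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with the trace inner product. In contrast to [13], we number eigenvalues upwards:

$$\mu_1(X)\le\dots\le\mu_n(X)=\mu_{\max}(X).$$

A *pencil of size $n$* is a mapping $\mathcal A(x)=L(x)-B$, where $L:\mathbb R^m\to\mathcal S^n$ is linear and $B\in\mathcal S^n$. We consider the systems

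$$\mu_k(\mathcal A(x))\le0, \tag{I}$$

$$\sum_{i=1}^n\alpha_i\mu_i(\mathcal A(x))-c\le0, \tag{II}$$

$$\mu_{\max}(G(x))\le0. \tag{III}$$

In (III), the mapping $G:\mathbb R^m\to\mathcal S^n$ is polynomial and *psd-concave*, meaning that $v^\top G(x)v$ is concave in $x$ for every $v$.

Let $D(n,k)$ be the infimum of the exponents valid for all consistent systems (I) of size $n$, with $m$ arbitrary. Define $D(\alpha)$ in the same way for (II). Our main result, Theorem 4, completes the following table. The constants implied by $\Theta$ are absolute.

| Eigenvalue | $D(n,k)$ |
|---|---|
| $k=1$ | $1$ (elementary) |
| $k=2$, $n\ge3$ | $3$ |
| $3\le k\le n-1$ | $(2n/k)^{\Theta(k^2)}$ |
| $k=n$ | $2^{n-1}$ (Sturm) |

The two ends of the spectrum behave very differently. For fixed $k$, the nonconvex system (I) has an exponent polynomial in $n$, far smaller than the exponent for linear matrix inequalities. At the other end, passing from the largest eigenvalue to the second largest raises the exponent from $2^{n-1}$ to $2^{\Theta(n^2)}$. We do not determine the exact values in the third row, and we do not estimate the constant $a$ in (2).

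The upper bound comes from minimizing the residual on low-dimensional faces of a small generic box. The dimension count resembles Pataki's [17]. A related phenomenon, that few quadratic equations lead to polynomial bounds, is due to Barvinok [3].

The lower bounds use the classical chain $z_{j+1}=z_j^\nu$; see [14] and the account of Khachiyan's example in [18]. We fit a number of such steps proportional to $k^2$ into a matrix with only $k$ nonpositive eigenvalues. The idea that a product of $r\times r$ matrices contains about $r^2$ nearly independent products is Strassen's [19], and our use of a twisted group algebra is in the spirit of [7].

Section 3 proves the upper bound, and Section 4 treats system (I). Sections 5 and 6 treat systems (II) and (III).

## 2. Preliminaries

We collect here the results used below. We write $X\preceq Y$ when $Y-X$ is positive semidefinite, and $X\oplus Y$ for a block diagonal matrix.

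**Proposition 1.** *Let $X,Y\in\mathcal S^n$.*

*(i) If $X\preceq Y$, then $\mu_i(X)\le\mu_i(Y)$ for all $i$.*

*(ii) If $U\in\mathbb R^{n\times k}$ has orthonormal columns, then $\mu_i(X)\le\mu_i(U^\top XU)$ for $i\le k$. Equality holds if the columns are eigenvectors for $\mu_1(X),\dots,\mu_k(X)$.*

*(iii) Let $X=\bigoplus_j\xi_jI$ with distinct $\xi_j$, and let the corresponding diagonal blocks of $Y$ be $\tau_jI$. Then the eigenvalues of $X+sY$ are $\xi_j+s\tau_j+O(s^2)$, counted according to the block sizes.*

For (i) and (ii), see [5, Chapter III]. In (iii), the off-diagonal part of $Y$ is the commutator of $X$ with a skew-symmetric matrix, so an orthogonal conjugation removes it to first order.

**Theorem 1** [20]. *Every consistent system (I) with $k=n$ has an error bound with exponent $2^{n-1}$. For each $n$ there is such a system, and a solution of it, near which no smaller exponent is valid.*

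The degree of a complex affine algebraic set means the sum of the degrees of all its irreducible components.

**Theorem 2** [11, Theorem 1], [10, Section 8.4]. *For complex affine algebraic sets, $\deg(V\cap W)\le\deg V\cdot\deg W$. Moreover, the monomials of degree at most $\nu$ in $u\in\mathbb C^\ell$ and at most one in $v\in\mathbb C^N$ embed $\mathbb C^\ell\times\mathbb C^N$ as a closed variety of degree $\nu^\ell\binom{N+\ell}{\ell}$.*

For a polynomial $p$, let $\|p\|$ be the largest modulus of its coefficients.

**Lemma 1.** *Given $m,N,D$, there is $\kappa>0$ with the following property. For any nonzero complex polynomials $p_1,\dots,p_N$ of degree at most $D$ in $m$ variables, the inequalities $|p_i(s)|>\kappa\|p_i\|$ hold simultaneously on a nonempty open subset of $(0,1)^m$.*

*Proof.* Normalize so that $\|p_i\|=1$. The quantity $\max_{s\in[0,1]^m}\min_i|p_i(s)|$ is positive, because the product of the $p_i$ is nonzero. It is continuous on the compact set of normalized tuples. Take $\kappa$ to be half its minimum. ■

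## 3. Inequality systems involving the smallest eigenvalues

This section proves an error bound whose exponent does not depend on the number of variables. Like the bounds for polynomial systems in [16], it holds on the whole space with a growth factor.

**Theorem 3.** *Let $G:\mathbb R^m\to\mathcal S^n$ be psd-concave, with polynomial entries of degree at most $\nu$, where $\nu\ge1$. Let $1\le k\le n$, let $\alpha_1,\dots,\alpha_k\ge0$ be not all zero, and put*

$$f(x)=\sum_{i=1}^k\alpha_i\mu_i(G(x))-c,\qquad D=\left(\frac{11\nu n}{k}\right)^{k^2}.$$

*If $S=\{x:f(x)\le0\}$ is nonempty, there is $a>0$ such that*

$$d(x,S)\le a(1+\|x\|)^2f_+(x)^{1/D}\qquad\forall x\in\mathbb R^m. \tag{3}$$

Subtracting a multiple of the identity from $G$, we may assume that $c=0$. The proof rests on two lemmas. A *box* is a product of $m$ nondegenerate compact intervals. Put

$$r_k=\frac{k(k+1)}2-1.$$

**Lemma 2.** *Let $x$ belong to a box $Q$. There are a face $F$ of $Q$ with $\dim F\le r_k$ and a point $\bar x$ in its relative interior such that $\bar x$ minimizes $f$ over $F$ and $f(\bar x)\le f(x)$.*

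*Proof.* Let the columns of $U$ be orthonormal eigenvectors for the $k$ smallest eigenvalues of $G(x)$. Consider the points $x'\in Q$ for which

$$U^\top\big[G'(x)(x'-x)\big]U=\tau(x')I$$

with some scalar $\tau(x')$. They form a polytope cut out of $Q$ by $r_k$ linear equations. On this polytope $\tau$ is affine, and $\tau(x)=0$. Hence some vertex $x'$ has $\tau(x')\le0$. This vertex lies in a face of $Q$ of dimension at most $r_k$.

Concavity gives $G(x')\preceq G(x)+G'(x)(x'-x)$. By Proposition 1(i) and (ii),

$$f(x')\le f(x)+\tau(x')\sum_i\alpha_i\le f(x).$$

Let $\bar x$ minimize $f$ over the face just found, and let $F$ be the smallest face containing $\bar x$. ■

**Lemma 3.** *Split the coordinates as $x=(y,z)$, with $z\in\mathbb R^r$ and $r\le r_k$. There are a nonzero complex polynomial $R(y)$ and finitely many complex polynomials $P(y,\gamma)$ with the following properties.*

*(i) Each $P$ has degree at most $D$, and $P(\cdot,0)\not\equiv0$.*

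*(ii) If $R(y)\ne0$, $z$ is a local minimizer of $f(y,\cdot)$, and $\gamma=f(y,z)\ne0$, then $P(y,\gamma)=0$ for one of the polynomials $P$.*

*Proof.* We first express local minimum values as critical values of polynomials.

Let $z$ be a local minimizer of $f(y,\cdot)$, and choose $U$ at $x=(y,z)$ as in Lemma 2. Group its columns as $U=(U_1,\dots,U_q)$ according to the distinct eigenvalues $\xi_1<\dots<\xi_q$. Let $\beta_j$ be the sum of the weights $\alpha_i$ in group $j$. For $h\in\mathbb R^r$, put $H(h)=G'(x)(0,h)$.

Suppose that $U_j^\top H(h)U_j=\tau_jI$ for all $j$. Proposition 1(ii) and (iii) give

$$f(y,z+sh)\le f(y,z)+s\sum_j\beta_j\tau_j+O(s^2)$$

for both signs of $s$. Therefore $\sum_j\beta_j\tau_j=0$. This linear functional thus vanishes on the kernel of the mapping

$$(h,\tau)\mapsto\big(\tau_jI-U_j^\top H(h)U_j\big)_{j\le q}.$$

Consequently there are symmetric matrices $Y_j$ with

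$$\operatorname{tr}Y_j=\beta_j,\qquad \sum_j\operatorname{tr}\big(Y_jU_j^\top H(h)U_j\big)=0\quad\forall h.$$

Factor $Y_j=C_jC_j^\top$ with square complex matrices $C_j$. Put $V_j=U_jC_j$ and $V=(V_1,\dots,V_q)\in\mathbb C^{n\times k}$. Then, for $j\le q$ and $i\le r$,

$$(G(y,z)-\xi_jI)V_j=0,\qquad \operatorname{tr}(V_j^\top V_j)=\beta_j,\qquad \operatorname{tr}\Big(V^\top\frac{\partial G}{\partial z_i}(y,z)V\Big)=0. \tag{4}$$

These are the critical point equations of the polynomial

$$\Lambda_y(z,\xi,V)=\operatorname{tr}\big(V^\top G(y,z)V\big)+\sum_j\xi_j\big(\beta_j-\operatorname{tr}(V_j^\top V_j)\big).$$

At any solution of (4), the value of $\Lambda_y$ is $\sum_j\beta_j\xi_j$. At the solution constructed above, this value is $f(y,z)$.

There are finitely many possible groupings. Fix one, and let $\Gamma\subset\mathbb C^{m-r+1}$ consist of the pairs $(y,\gamma)$ for which $\gamma$ is a complex critical value of $\Lambda_y$. This set is constructible. A complex polynomial has finitely many critical values, so $\dim\Gamma\le m-r$.

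It follows that, outside an algebraic set $\Sigma$ of codimension at least two, $\Gamma$ agrees with the zero set of a squarefree polynomial $P$, possibly constant. The projection of $\Sigma$ to the $y$-space lies in the zero set of a nonzero polynomial $R$.

We now bound the degree of $P$. A generic line $y=y_0+\gamma y_1$ misses $\Sigma$ and meets $\Gamma$ in exactly $\deg P$ points. Substitute

$$y=y_0+\Big(\sum_j\beta_j\xi_j\Big)y_1$$

in (4), and let $Z$ be the resulting solution set in the variables $(z,\xi,V)$. The function $\sum_j\beta_j\xi_j$ takes exactly $\deg P$ values on $Z$. It is therefore constant on each irreducible component, and $Z$ has at least $\deg P$ components.

Put $\ell=r+q$, so that $\ell\le r_k+k\le k^2$. Apply the embedding of Theorem 2 to $(z,\xi)\in\mathbb C^\ell$ and $V\in\mathbb C^{nk}$. The first group of equations in (4) becomes linear. The other $\ell$ equations have degree at most two. Hence

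$$\deg P\le(2\nu)^\ell\binom{nk+\ell}{\ell}\le(2\nu)^{k^2}\binom{nk+k^2}{k^2}\le\left(\frac{4e\nu n}{k}\right)^{k^2}\le D.$$

If $\gamma$ divides $P$, remove that factor. Finally, multiply together the polynomials $R$ obtained from the different groupings. ■

*Proof of Theorem 3.* The constants $C_i>0$ below do not depend on $x$. Since $d(x,S)\le C_1(1+\|x\|)$, it suffices to consider points with $0<f(x)\le1$. Put

$$\delta=\frac{\min\{1,d(x,S)\}}{\sqrt m}.$$

For every $s\in(0,1)^m$, the function $f$ is positive on the box

$$Q_s=\prod_{i=1}^m[x_i-\delta s_i,\;x_i+\delta s_i].$$

A face of $Q_s$ is specified by a vector $y(s)$ of fixed coordinates, with entries $x_i\pm\delta s_i$. For each face of dimension at most $r_k$, take the polynomials of Lemma 3. They form a finite family independent of $x$.

If $P(\cdot,0)$ has degree $D_0$, the coefficients of degree $D_0$ in $s\mapsto P(y(s),0)$ are those of $P(\cdot,0)$ multiplied by $\pm\delta^{D_0}$. Since $\delta^{D_0}\ge\delta^D$, Lemma 1 gives a nonempty open set of vectors $s$ for which

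$$|P(y(s),0)|\ge C_2\delta^D$$

for all these faces and polynomials. Choose $s$ in this set so that every $R(y(s))$ is also nonzero.

Lemma 2 now gives a face, with fixed coordinates $y$, on which $f$ has a local minimum value $\gamma\in(0,f(x)]$. By Lemma 3, $P(y,\gamma)=0$ for one of its polynomials. Thus

$$C_2\delta^D\le|P(y,0)-P(y,\gamma)|\le C_3(1+\|x\|)^D f(x).$$

Taking $D$th roots and using $d(x,S)\le C_4(1+\|x\|)\delta$ proves (3). ■

For pencils, weights of both signs are allowed.

**Corollary 1.** *Let $\alpha\in\mathbb R^n$ be nonconstant, and let $k$ be the largest index with $\alpha_k>\min_i\alpha_i$. Every consistent system (II) satisfies (3) with $D=(11n/k)^{k^2}$. In particular, this applies when $c$ is an attained minimum value and $S$ is the set of minimizers.*

*Proof.* Put $t=\min_i\alpha_i$ and $\alpha_i'=\alpha_i-t$. Then

$$\sum_i\alpha_i\mu_i(\mathcal A)=\sum_{i\le k}\alpha_i'\,\mu_i\Big(\mathcal A+\frac{t\operatorname{tr}\mathcal A}{\sum_j\alpha_j'}I\Big).$$

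Apply Theorem 3 with $\nu=1$. ■

## 4. Inequality systems involving one eigenvalue

We now state the main result. Throughout, $c_0=10^{-6}$; this constant has not been optimized.

**Theorem 4.** *(i) $D(n,1)=1$.*

*(ii) If $n\ge3$, then $D(n,2)=3$.*

*(iii) If $3\le k\le n-1$, then*

$$\left(\frac{2n}{k}\right)^{c_0k^2}\le D(n,k)\le\left(\frac{11n}{k}\right)^{k^2}.$$

Lemmas 4 and 5 give the upper bounds in (i) and (ii). Lemmas 6–10 construct the examples needed for (iii).

**Lemma 4.** *Suppose that $k=1$, or that $\mathcal A$ takes a positive definite value. For each bounded set $K$ there is $a>0$ such that, for sufficiently small $\epsilon>0$, every $x\in K$ with $\mu_k(\mathcal A(x))\le\epsilon$ is within distance $a\epsilon$ of a solution of (I).*

*Proof.* Suppose that $\mathcal A(\hat x)\succeq\sigma I$ with $\sigma>0$. For $s=2\epsilon/\sigma\le1$,

$$\mu_k\big(\mathcal A(x+s(x-\hat x))\big)\le(1+s)\epsilon-s\sigma\le0.$$

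If $k=1$ and no value is positive definite, every point is a solution. ■

**Lemma 5.** *For $n\ge3$ and $k=2$, every consistent system (I) has an error bound with exponent 3.*

*Proof.* Put $f=\mu_2\circ\mathcal A$ and work in a bounded set. By Lemma 4, we may assume that no value of $\mathcal A$ is positive definite. There are two cases.

*Case 1: there are orthonormal vectors $u,e$ and an affine function $b$ such that $\mathcal A(x)u=b(x)e$ for all $x$.*

Let $\mathcal A_1$ and $\mathcal A_2$ be the compressions of $\mathcal A$ to $u^\perp$ and $\{u,e\}^\perp$. Each of the conditions

$$\mu_1(\mathcal A_2(x))\le0,\qquad\qquad b(x)=0\ \text{ and }\ \mu_1(\mathcal A_1(x))\le0$$

gives a nonpositive plane containing $u$. Each therefore implies $x\in S$.

Let $f(x)=\epsilon>0$ be small. Write $X=\mathcal A(x)$, and let $E$ be a plane spanned by eigenvectors for $\mu_1(X)$ and $\mu_2(X)$.

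Suppose first that $|b(x)|\le\epsilon^{1/3}$. For small $\epsilon$ this excludes a nonzero constant $b$, so $x$ is within $O(\epsilon^{1/3})$ of the affine space $\{b=0\}$. Since $E\cap u^\perp\ne\{0\}$, we have $\mu_1(\mathcal A_1(x))\le\epsilon$. Applying Lemma 4 to $\mathcal A_1$ on $\{b=0\}$ gives $d(x,S)=O(\epsilon^{1/3})$.

Suppose next that $|b(x)|>\epsilon^{1/3}$. Choose a unit vector $p\in E\cap e^\perp$, and write $p=\theta u+v$ with $v\perp u,e$. Since $x\notin S$, the matrix $\mathcal A_2(x)$ is positive definite. Hence

$$0\le v^\top Xv=p^\top Xp\le\epsilon.$$

On the invariant plane $E$, the matrix $\epsilon I-X$ is bounded and positive semidefinite, and its quadratic form at $p$ is at most $\epsilon$. It follows that $\|Xp\|=O(\sqrt\epsilon)$.

From $Xp=\theta b(x)e+Xv$ and $|\theta|+\|v\|\ge1$, we obtain

$$|b(x)|=O(\sqrt\epsilon+\|v\|).$$

Thus $\|v\|$ is at least a positive constant times $\epsilon^{1/3}$, and

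$$\mu_1(\mathcal A_2(x))\le\epsilon/\|v\|^2=O(\epsilon^{1/3}).$$

Lemma 4, applied to $\mathcal A_2$, again gives $d(x,S)=O(\epsilon^{1/3})$.

*Case 2: no such $u,e,b$ exist.*

We prove that exponent 2 is valid, using a second-order variational argument of the kind studied in [21]. Suppose it is not. Then there is a bounded sequence $x_j\notin S$ with

$$\theta_j:=4f(x_j)/\rho_j^2\to0,\qquad\text{where }\rho_j=d(x_j,S).$$

Let $x_j'$ minimize $f(x)+\theta_j\|x-x_j\|^2$ on the closed ball of radius $\rho_j$ about $x_j$. Since $f\ge0$ on this ball, we have $\|x_j'-x_j\|\le\rho_j/2$ and $0<f(x_j')\le f(x_j)\to0$.

The matrix $X_j=\mathcal A(x_j')$ satisfies $\mu_1(X_j)\le0<\mu_2(X_j)$. Let $v_j,u_j$ be unit eigenvectors for these two eigenvalues. Fix $R>\sup_j\|X_j-f(x_j')I\|$.

Let $h$ be a unit vector. Compression to $\operatorname{span}(v_j,u_j)$ gives, for fixed $j$,

$$f(x_j'+sh)\le f(x_j')+s\,u_j^\top L(h)u_j+O(s^2).$$

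Minimality therefore implies

$$|u_j^\top L(h)u_j|\le\theta_j\rho_j. \tag{5}$$

Suppose also that $v_j^\top L(h)u_j=0$, and let $w$ be the component of $L(h)u_j$ orthogonal to $u_j$. Compress instead to the span of the orthogonal vectors $v_j$ and $u_j-sw/R$. The off-diagonal entry is now $O(s^2)$, and we obtain

$$f(x_j'+sh)\le f(x_j')+s\,u_j^\top L(h)u_j-\frac{s^2\|w\|^2}{R}+O(|s|^3).$$

Minimality gives

$$\|w\|^2\le R\theta_j. \tag{6}$$

For each $j$, this estimate holds for all unit vectors in some hyperplane of $\mathbb R^m$.

Pass to a subsequence along which these hyperplanes converge, $u_j\to u$, and $x_j'\to x_0$. Then $\mathcal A(x_0)u=0$. By (5), $L(h)u\perp u$ for all $h$. By (5) and (6), the mapping $h\mapsto L(h)u$ vanishes on a hyperplane. Thus $\mathcal A(x)u=L(x-x_0)u$ has the form in Case 1, a contradiction. ■

We turn to lower bounds.

**Definition 1.** A continuous function $f$ defined near $0$ is *$N$-flat* if $0$ is an isolated solution of $f\le0$ and there are points $x(t)$ such that, as $t\downarrow0$,

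$$x(t)\to0,\qquad\|x(t)\|\ge t,\qquad f(x(t))=O(t^N).$$

A *witness of type $(p,k)$ for $N$* is a pencil $\mathcal A$ of size $p+k$ such that $\mathcal A(0)$ has exactly $p$ positive eigenvalues and $\mu_k\circ\mathcal A$ is $N$-flat.

For an $N$-flat function, $d(x(t),S)=\|x(t)\|$ when $t$ is small. Hence no exponent below $N$ is valid. A witness satisfies $\mu_k(\mathcal A(0))=0$, and we can increase $p$ or $k$ by appending diagonal entries $1$ or $-1$.

**Lemma 6.** *Let $\begin{pmatrix}P&Q^*\\Q&R\end{pmatrix}$ be a Hermitian matrix of size $p+k$, depending affinely on real variables. Suppose that $R(0)$ is invertible with $p$ positive eigenvalues, and put $F=P-Q^*R^{-1}Q$. If $\mu_{\max}\circ F$ is $N$-flat, there is a witness of type $(2p,2k)$ for $N$. If the matrix is real, there is one of type $(p,k)$.*

*Proof.* Near $0$, the matrix is congruent to $F\oplus R$ by a bounded transformation with bounded inverse. Its $k$th smallest eigenvalue is therefore nonpositive exactly when $F\preceq0$. By Proposition 1(ii), which also holds for Hermitian matrices, this eigenvalue is at most a constant times $\mu_{\max}(F)_+$.

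In the complex case, replace $X+iY$ by $\begin{pmatrix}X&-Y\\Y&X\end{pmatrix}$. This repeats each eigenvalue twice. ■

The lemma also applies to a direct sum of Schur complements. The numbers $p$ and $k$ then add.

**Lemma 7.** *For each $p\ge1$, there is a witness of type $(p,3)$ for $2p+2$.*

*Proof.* Use two variables $t,y$. Put $g_0=0$ and $g_{j+1}=t^2/(1-g_j)$. The tridiagonal matrix of size $p+1$ with diagonal $(y,1,\dots,1)$ and neighboring entries $t$ has the scalar Schur complement $y-g_p(t)$. Consider

$$F=\begin{pmatrix}-y&t\\t&y-1\end{pmatrix}\oplus\big(y-g_p(t)\big).$$

Near $0$, the inequality $F\preceq0$ means $g(t)\le y\le g_p(t)$, where $g\sim t^2$ is the small root of $g(1-g)=t^2$. Since

$$g-g_{j+1}=\frac{t^2(g-g_j)}{(1-g)(1-g_j)},$$

we have $g-g_p\sim t^{2p+2}$. Thus $0$ is an isolated solution, and the residual on the curve $y=g(t)$ is $O(t^{2p+2})$. Apply Lemma 6. ■

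The next construction places a chain of $r^2$ powers inside one matrix power. Let $r$ be odd, and let $\nu\in\{2,4,8,\dots\}$. For $a=(a_1,a_2)\in\mathbb Z^2$, define the unitary Weyl matrix $W_a$ of size $r$ by

$$W_ae_j=\exp(2\pi i a_2j/r)\,e_{j+a_1},\qquad j\in\mathbb Z/r\mathbb Z.$$

The product $W_aW_b$ is $W_{a+b}$ times a scalar of modulus one. Also, $\operatorname{tr}(W_a^*W_b)=0$ unless $a\equiv b\pmod r$.

Let $K_a^{(\nu)}$ be the permutation matrix of translation by $a$ on $(\mathbb Z/\nu\mathbb Z)^2$. List the set $\mathcal I=\{0,\dots,r-1\}^2$ in lexicographic order as $a(1)<\dots<a(s)$, where $s=r^2$. For $z\in\mathbb C^s$, put

$$T_\nu(z)=\sum_{j=1}^s z_j\,W_{a(j)}\otimes K^{(\nu)}_{a(j)},\qquad J=I_r\otimes e_{(0,0)}.$$

Compression by $J$ retains just the terms of $T_\nu(z)^\nu$ whose indices sum to a multiple of $\nu$. Hence

$$J^*T_\nu(z)^\nu J=\sum_{j=1}^s\pi_j(z)W_{\nu a(j)}. \tag{7}$$

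Here $\pi_j$ is a sum of monomials $z_{i_1}\cdots z_{i_\nu}$, each multiplied by a scalar of modulus one, over the ordered tuples satisfying

$$a(i_1)+\dots+a(i_\nu)=\nu a(j).$$

The matrices $W_{\nu a(j)}$ are linearly independent, because $r$ and $\nu$ are coprime.

**Lemma 8.** *Consider the equations*

$$z_{j+1}=\pi_j(z),\qquad 1\le j<s. \tag{8}$$

*Their only sufficiently small solution with $\pi_s(z)=0$ is $z=0$. They have a curve of solutions $z(t)\to0$ with $z_1(t)=t$ and $\pi_s(z(t))=O(t^{\nu^s})$.*

*Proof.* Lexicographic order is compatible with addition. Therefore every term of $\pi_j$, other than the single term in $z_j^\nu$, contains a variable $z_i$ with $i>j$.

Let $z$ be a small solution of (8), and write $z_{s+1}=\pi_s(z)$. We claim that

$$\tfrac12|z_j|^\nu\le|z_{j+1}|\le2|z_j|^\nu,\qquad1\le j\le s.$$

For $j=s$, we have $|z_{s+1}|=|z_s|^\nu$. Suppose that the claim holds for all indices greater than $j$. Then $|z_i|\le|z_{j+1}|$ for $i>j$. The remaining terms of $\pi_j$ thus have total modulus $O(\|z\|\,|z_{j+1}|)$, which is at most $|z_{j+1}|/2$. This proves the claim for $j$.

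Consequently, $\pi_s(z)=0$ implies $z=0$, and $\pi_s(z)=O(|z_1|^{\nu^s})$. All the $\pi_j$ have zero derivative at $0$, so the implicit function theorem solves (8) in terms of $z_1=t$. ■

We realize this chain in two ways. The first uses a number of nonpositive eigenvalues that is independent of $\nu$.

**Lemma 9.** *For odd $r$ and $\nu\in\{2,4,8,\dots\}$, there is a witness of type $(4\nu^3r,\,28r)$ for $\nu^{r^2}$.*

*Proof.* For a complex vector $y$ indexed by $\mathcal I-\mathcal I$, put

$$H_\nu(y)=\sum_{b\in\mathcal I-\mathcal I}y_b\,W_b\otimes K_b^{(\nu)}.$$

Multiplication gives

$$T_\nu(z)^*T_\nu(z)=H_\nu(q(z)),$$

where the quadratic mapping $q$ does not depend on $\nu$. Let $y$ range over the real linear span of the values of $q$. Then every $H_\nu(y)$ is Hermitian.

Distinct elements of $\mathcal I-\mathcal I$ are distinct modulo $2r$. Since $r$ is odd, the matrices $W_b\otimes K_b^{(2)}$ are mutually orthogonal, and $H_2$ is injective. Define

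$$F_1=H_2(y)-T_2(z)^*T_2(z),\qquad F_2=-F_1.$$

The inequalities $F_1,F_2\preceq0$ force $y=q(z)$. In the notation of Lemma 6, these two Schur complements have $(p,k)=(4r,4r)$ and $(0,8r)$.

Write $T=T_\nu(z)$. Let $R(z,y)$ be the Hermitian block tridiagonal matrix, with blocks indexed by $0,\dots,\nu$, given by

$$R_{jj}=I+H_\nu(y),\quad R_{j+1,j}=-T\quad(j<\nu),\qquad R_{\nu\nu}=I.$$

It is affine in the real variables and satisfies $R(0)=I$. Put

$$Y(z)=\sum_{j<s}z_{j+1}W_{\nu a(j)},\qquad Q=(e_0\otimes J,\ e_\nu\otimes J),$$

$$F_3=\begin{pmatrix}I&Y(z)^*\\Y(z)&0\end{pmatrix}-Q^*R^{-1}Q.$$

This Schur complement has $(p,k)=((\nu+1)\nu^2r,\,2r)$.

Suppose that $y=q(z)$. Then $R=\Lambda^*\Lambda$, where $\Lambda$ is block lower bidiagonal, with diagonal blocks $I$ and subdiagonal blocks $-T$. Since $(\Lambda^{-1})_{ij}=T^{i-j}$ for $i\ge j$,

$$(R^{-1})_{00}=I,\qquad(R^{-1})_{\nu0}=T^\nu,\qquad(R^{-1})_{\nu\nu}\succeq I.$$

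Therefore

$$F_3=\begin{pmatrix}0&\Delta^*\\\Delta&-M\end{pmatrix},\qquad\text{where }\Delta=Y(z)-J^*T^\nu J\text{ and }M\succeq I.$$

In particular, $F_3\preceq0$ exactly when $\Delta=0$, and $\mu_{\max}(F_3)\le\|\Delta\|$.

By (7), the equation $\Delta=0$ consists of (8) together with $\pi_s(z)=0$. Lemma 8, with the curve $(z(t),q(z(t)))$, shows that $\mu_{\max}(F_1\oplus F_2\oplus F_3)$ is $\nu^{r^2}$-flat.

The totals are $p=4r+(\nu+1)\nu^2r\le2\nu^3r$ and $k=14r$. Apply Lemma 6. ■

The second realization uses only one positive eigenvalue. It expresses the chain through the standard optimality conditions of a semidefinite program with one parameter.

**Lemma 10.** *Let $r$ be odd, and put $N=2^{r^2}$. There are a pencil $\mathcal L$ of size $40r+6$ and linear forms $w,\tau$ such that:*

*(i) The origin is an isolated solution of $\mathcal L(x)\preceq0$, $w(x)=\tau(x)^2$.*

*(ii) There are points $x(t)\to0$, with $\|x(t)\|\ge t$, at which $w=\tau^2$ and $\mu_{\max}(\mathcal L)_+=O(t^N)$.*

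*Moreover, there is a witness of type $(1,\,40r+10)$ for $N$.*

*Proof.* Take $\nu=2$. Write $T_2(z)=T'+iT''$ with real matrices $T',T''$, and put

$$X(z)=\big(T',\,T'',\,T'^\top,\,T''^\top\big)\in\mathbb R^{4r\times16r}.$$

The products $T'T'$, $T'T''$, $T''T'$ and $T''T''$ are blocks of $X^\top X$. By (7), there are real-linear mappings $\ell_j:\mathcal S^{16r}\to\mathbb C$ such that

$$\pi_j(z)=\ell_j\big(X(z)^\top X(z)\big).$$

Our variables are

$$t,w\in\mathbb R,\qquad Z\in\mathcal S^{16r},\qquad R\in\mathcal S^{4r},\qquad V\in\mathbb R^{4r\times16r}.$$

Set $z=(t,\ell_1(Z),\dots,\ell_{s-1}(Z))$. Then $X=X(z)=tX_0+\Phi(Z)$ for a fixed matrix $X_0$ and a linear mapping $\Phi$. Define

$$M=I+2\Phi^*(V),\qquad A_1=\begin{pmatrix}I&X\\X^\top&Z\end{pmatrix},\qquad A_2=\begin{pmatrix}R&-V\\-V^\top&M\end{pmatrix},$$

where $\Phi^*$ is the adjoint of $\Phi$. Put

$$\tau=\frac{t+\langle X_0,V\rangle}{\sqrt2},\qquad\tau'=\frac{t-\langle X_0,V\rangle}{\sqrt2}.$$

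The terms involving both $Z$ and $V$ cancel in $\langle A_1,A_2\rangle$, leaving

$$\langle A_1,A_2\rangle=\operatorname{tr}R+\operatorname{tr}Z-2t\langle X_0,V\rangle=\operatorname{tr}R+\operatorname{tr}Z+\tau'^2-\tau^2.$$

Let $\mathcal L$ be the direct sum of

$$-A_1,\qquad-A_2,\qquad\begin{pmatrix}\operatorname{tr}R+\operatorname{tr}Z-w&\tau'\\\tau'&-1\end{pmatrix},$$

and the four scalars $\pm\operatorname{Re}\ell_s(Z)$, $\pm\operatorname{Im}\ell_s(Z)$. Its size is $40r+6$. When $w=\tau^2$, the third block is negative semidefinite exactly when $\langle A_1,A_2\rangle\le0$.

At a solution of the system in (i), the matrices $A_1,A_2$ are thus positive semidefinite and satisfy $A_1A_2=0$. This gives

$$V=XM,\qquad R=XV^\top,\qquad(Z-X^\top X)M=0.$$

Near the origin $M$ is invertible, so $Z=X^\top X$. Hence $z$ satisfies (8) and $\pi_s(z)=0$. By Lemma 8, $z=0$, and then all the variables vanish. This proves (i).

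For (ii), take $X=X(z(t))$ and $Z=X^\top X$. Equations (8) show that this agrees with our definition of $z$. For small $t$, the linear equation $V=X(I+2\Phi^*(V))$ has a solution tending to zero. Put $R=XMX^\top$ and $w=\tau^2$. Then

$$A_1\succeq0,\qquad A_2=\begin{pmatrix}X\\-I\end{pmatrix}M\begin{pmatrix}X\\-I\end{pmatrix}^{\!\top}\succeq0,\qquad A_1A_2=0.$$

Only the four scalar constraints can fail, and their residual is $O(t^N)$.

It remains to construct the witness. Put

$$C=\begin{pmatrix}1-w&2\tau\\2\tau&w-1\end{pmatrix},\quad\sigma=1+w,\quad\eta=\mu_{\max}(C)-\sigma,\quad g=\mu_{\max}(\mathcal L)_+. \tag{9}$$

The eigenvalues of $C$ are $\pm(\sigma+\eta)$, and $\eta=0$ exactly when $w=\tau^2$. Define pencils of sizes $40r+9$ and $40r+11$ by

$$\mathcal M=\mathcal L\oplus0\oplus2(C-\sigma I),\qquad\mathcal B=(C+\sigma I)\oplus\mathcal M. \tag{10}$$

We have $\mu_{\max}(\mathcal M)=\max(g,2\eta)$. Near $0$, the largest eigenvalue of $\mathcal B$ is $2\sigma+\eta$, and the second largest is $\max(-\eta,g,2\eta)$. The latter is nonpositive exactly when $\eta=g=0$, and it equals $g$ when $\eta=0$. By (i) and (ii), $\mathcal B$ is the required witness. ■

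*Proof of Theorem 4.* Part (i) follows from Lemma 4. For (ii), Lemma 5 gives the upper bound. The pencil

$$\begin{pmatrix}0&t&0\\t&0&1\\0&1&t\end{pmatrix}$$

has determinant $-t^3$ and two eigenvalues tending to $\pm1$. Its middle eigenvalue is therefore asymptotic to $t^3$, while $d(t,S)=t$ for small $t>0$. Appending $I_{n-3}$ gives $D(n,2)\ge3$.

The upper bound in (iii) is Theorem 3. For the lower bound, we construct a witness of type $(n-k,k)$ for a number at least $(2n/k)^{c_0k^2}$.

If $k<50$, use Lemma 7, noting that $2(n-k)+2\ge2n/k$ and $c_0k^2<1$.

If $k\ge50$, let $r$ be the largest odd integer not exceeding $k/50$. Then $r\ge k/150$, so $r^2/5\ge c_0k^2$. There are two possibilities.

1) If $n<2k$, use Lemma 10. We have $40r+10\le k$ and $2^{r^2}\ge(2n/k)^{r^2/2}$.

2) If $n\ge2k$, let $\nu$ be the largest power of two with $\nu^3\le4n/k$. Then $\nu\ge2$, and

$$28r\le k,\qquad4\nu^3r\le n/2\le n-k,\qquad\nu^5\ge4\nu^3>2n/k.$$

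Lemma 9 gives a witness for $\nu^{r^2}\ge(2n/k)^{r^2/5}$. ■

## 5. Inequality systems involving sums of few eigenvalues

For nonnegative combinations with a fixed number of terms, the distinction between the convex and nonconvex cases persists. Recall that $\sum_i\alpha_i\mu_i$ is convex exactly when $\alpha_1\le\dots\le\alpha_n$.

**Theorem 5.** *Let $\alpha\in\mathbb R^n$ be nonnegative, with exactly $q\ge1$ nonzero entries. Let $k$ be the largest index with $\alpha_k>0$.*

*(i) If $\alpha$ is nondecreasing, then $2^{n-q}\le D(\alpha)\le2^{2qn}$.*

*(ii) If $\alpha$ is not nondecreasing and $k\ge3q$, then*

$$\left(\frac{2n}{k}\right)^{c_0(k/q)^2}\le D(\alpha)\le\left(\frac{11n}{k}\right)^{k^2}.$$

*Proof.* We use two observations about a neighborhood of a fixed point.

First, the eigenvalues of a block can be placed in prescribed consecutive positions of a larger spectrum. Shift the blocks by widely separated constant multiples of the identity, and fill the remaining positions with constant diagonal entries.

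Second, adding $\ell(x)I$ to the whole pencil, with $\ell$ affine, adds $(\sum_i\alpha_i)\ell(x)$ to the residual. We may therefore calculate residuals up to an affine function.

(i) Place the example of Theorem 1 of size $n-q+1$ in positions $1,\dots,n-q+1$. Only its largest eigenvalue has nonzero weight. This proves the lower bound.

For the upper bound, write $\sum_i\alpha_i\mu_i=\sum_{j=1}^q\beta_jE_j$, where $\beta_j\ge0$ and $E_j$ is the sum of the $j$ largest eigenvalues. By [1],

$$E_j(X)=\min\{js_j+\operatorname{tr}Z_j:\ Z_j\succeq0,\ Z_j\succeq X-s_jI\}.$$

The minimum is attained when $s_j=\mu_{n+1-j}(X)$ and $Z_j$ is the positive part of $X-s_jI$. Thus $S$ is the projection of the solution set of a linear matrix inequality of size $2qn+1$. Bounded points $x$ lift to bounded points with residual $f_+(x)$. Theorem 1 gives the exponent $2^{2qn}$.

(ii) The upper bound is Theorem 3. For the lower bound, divide $\{1,\dots,k\}$ into $q$ intervals, each ending at a nonzero weight. One interval has length $l\ge k/q\ge3$. Let $j$ be its last index, so that

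$$\alpha_{j-l+1}=\dots=\alpha_{j-1}=0<\alpha_j.$$

Suppose that $k<n$. The proof of Theorem 4 gives a witness $\mathcal W$ of type $(n-k,l)$ for a number at least

$$\left(\frac{2(n-k+l)}l\right)^{c_0l^2}\ge\left(\frac{2n}k\right)^{c_0l^2}.$$

Take $\mathcal A=(-\rho I_{j-l})\oplus\mathcal W\oplus\delta I_{k-j}$, where $\rho$ is large and $\delta>0$ is smaller than the positive eigenvalues of $\mathcal W(0)$. Near $0$, the weighted eigenvalue sum is $\alpha_j\mu_l(\mathcal W)$ plus a constant. This proves the lower bound when $k<n$.

Now suppose that $k=n$. If $l<50$, place $\begin{pmatrix}0&t\\t&-1\end{pmatrix}$ in positions $j-1,j$. This gives $D(\alpha)\ge2\ge2^{c_0l^2}$.

If $l\ge50$, let $r$ be the largest odd integer not exceeding $l/50$, and use the notation of (9) and (10). Choose $i$ with $\alpha_i>\alpha_{i+1}$.

If $i=j$, place $\mathcal B$ in consecutive positions ending at $j+1$. Up to an affine function, the residual is

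$$\alpha_j\max(-\eta,g,2\eta)+\alpha_{j+1}\eta.$$

If $i\ne j$, place $\mathcal M$ in consecutive positions ending at $j$. Its size is at most $l-1$, so these positions avoid $i$ and $i+1$. In those two positions, place $\alpha_jC/(\alpha_i-\alpha_{i+1})$. Up to an affine function, the residual is

$$\alpha_j\big(\max(g,2\eta)-\eta\big).$$

Each displayed residual is nonpositive exactly when $\eta=g=0$, and equals $\alpha_jg$ when $\eta=0$. By Lemma 10, it is $2^{r^2}$-flat. Since $r\ge l/150$, the lower bound follows. ■

Sums of two eigenvalues were singled out in [13]. Taking $q=2$ gives their behavior without a constraint qualification.

**Corollary 2.** *Consider the consistent systems $\mu_j(\mathcal A(x))+\mu_k(\mathcal A(x))\le c$ of size $n$, where $j<k$ and $k\ge6$. The worst exponent is $2^{\Theta(n)}$ if $(j,k)=(n-1,n)$, and $(2n/k)^{\Theta(k^2)}$ otherwise.*

## 6. Nonlinear semidefinite inequality systems

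The preceding results also show how far Sturm's bound can fail when one entry of a matrix inequality is nonlinear.

**Theorem 6.** *(i) Let $G:\mathbb R^m\to\mathcal S^n$ be psd-concave and polynomial of degree at most $\nu$, where $\nu\ge1$. If (III) is consistent, it has an error bound with exponent $(11\nu)^{n^2}$, independently of $m$.*

*(ii) For every $n\ge50$, there is a consistent system (III) for which no exponent below $2^{(n/150)^2}$ is valid. All entries of its mapping $G$ are affine, except for one diagonal entry $w(x)-\tau(x)^2$, where $w$ and $\tau$ are linear forms.*

*Proof.* Part (i) is Theorem 3 with $k=n$.

For (ii), let $r$ be the largest odd integer not exceeding $n/50$. With $\mathcal L,w,\tau$ as in Lemma 10, put

$$G=\mathcal L\oplus\begin{pmatrix}-w&\tau\\\tau&-1\end{pmatrix}\oplus(w-\tau^2)\oplus(-I_{n-40r-9}).$$

This mapping is psd-concave. The inequality $G\preceq0$ is equivalent to $\mathcal L\preceq0$ together with $w=\tau^2$. Lemma 10 shows that $\mu_{\max}\circ G$ is $2^{r^2}$-flat, and $r\ge n/150$. ■

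Thus, for each fixed degree $\nu\ge2$, the worst exponent for system (III) is $2^{\Theta(n^2)}$ as $n\to\infty$.
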